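# Learning below zero: optimal sample complexity of kernel regression under power-law anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel regression with a polynomial inner-product kernel on Gaussian data whose covariance eigenvalues decay as $j^{-\alpha}$, with $0\le\alpha<1$. With a nonnegative ridge, a degree-$m$ target aligned with the leading principal directions is learned from $d^{m(1-\alpha)}$ samples. We show that this threshold comes from the sign of the ridge. We find the exact threshold for the best predictor in the span of the $n$ kernel sections, and prove that a negative ridge, chosen without knowledge of the target, attains it. The new threshold is polynomially smaller whenever $m(1-\alpha)$ is not an integer. On whole intervals of $\alpha$ its exponent is an integer $j<m$, and a noiseless target is then learned all at once at $n=d^j/j!$. The ridge lies in a polynomially narrow window next to minus the smallest eigenvalue of the kernel matrix. We give sharp asymptotics for this eigenvalue and for the risk in the window. If the kernel may also be changed, the optimal threshold over all inner-product kernels is $d^{m(1-2\alpha)_+}$, so the polynomial barrier disappears at $\alpha=1/2$.

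## 1 Introduction & motivation

In high dimension, an inner-product kernel regularizes itself. Its high-degree terms add a multiple of the identity to the kernel matrix, so even the interpolator behaves like a ridge estimator with a penalty of order one. For isotropic inputs this costs nothing in the sample exponent. With $n=d^\kappa$ and $\kappa$ not an integer, kernel ridge regression (KRR) fits the part of the target of degree below $\kappa$, and no other combination of the kernel sections does better (Ghorbani et al., 2021; Mei et al., 2022).

Rizzi, Wortsman Zurich and Loureiro (2026) computed the learning curves when the input covariance decays as $j^{-\alpha}$. For $\alpha<1$ they found that an aligned degree-$m$ component is learned at $\kappa=m(1-\alpha)$, typically between the variance peaks at the integers. At this point, $n$ times the eigenvalue of the component overtakes the self-induced ridge. They also found that the variance vanishes between the peaks. Just below the threshold, therefore, KRR fails because it shrinks too much. We determine how much can be recovered. Our **main contributions** are:

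- **The lower edge.** We extend the deterministic equivalent of the risk to negative ridges, up to the point where the regularized kernel matrix becomes singular. We locate this point sharply (Theorem 1).
- **The optimal threshold for a given kernel.** We compute the error of the best combination of the kernel sections, and show that one explicit negative ridge has the same thresholds (Theorem 2, Corollary 1). When a threshold falls on a peak, the transition is discontinuous in $n/d^\kappa$ (Theorem 3).
- **The optimal threshold over all inner-product kernels.** No sum of functions of the inner products $\langle x,x_i\rangle$ learns an aligned degree-$m$ target below $\kappa=m(1-2\alpha)$. Rescaling the kernel and replacing the diagonal of its matrix attains this bound (Theorem 4).

We close by applying the results to single-index models.

### Further related work

**Kernels on anisotropic data.** Ghorbani et al. (2020), Donhauser et al. (2021), Wortsman and Loureiro (2025) and Rizzi et al. (2026) describe which polynomials KRR learns from anisotropic inputs, with a nonnegative ridge. The last two papers also notice changes at $\alpha=1/2$, in the spectrum and in the decay of the variance. The lower bound of Mei et al. (2022) for general kernel methods assumes a spectral gap. We assume none, and in our setting nonnegative ridges are suboptimal.

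**Negative ridges.** That the best ridge can be negative is known from linear models (Kobak et al., 2020; Wu and Xu, 2020). Tsigler and Bartlett (2023) cancel the trace of the covariance tail with a negative ridge, and bound the risk up to constants for independent sub-Gaussian coordinates. We use the same mechanism. Freeman (2025) and Zhao (2026) study other ways of undoing shrinkage, and Ranade and Sahai (2026) compare negative ridge with the best span predictor in a stylized linear model. To our knowledge, the effect on the polynomial thresholds of nonlinear kernels had not been determined.

**Deterministic equivalents and random kernel matrices.** Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free risk formulas for $\lambda\ge0$. Our proof borrows the former's idea of exchanging a population term for the samples one at a time. C. Cheng (2026) treats analytic filters at the bulk scale, negative ridge included, under dimension-free concentration assumptions. Here the formulas are needed for actual polynomial features, with the tail trace cancelled up to a polynomially small remainder. Our formula for the best span predictor has the form known for random projections and random features (Dereziński et al., 2020; Defilippis et al., 2024). For extreme eigenvalues of isotropic kernel matrices, see Fan and Montanari (2019) and Kogan et al. (2024). The rescaling in Theorem 4 is that of X. Cheng and Singer (2013), and discarding the diagonal is a classical device (Koltchinskii and Giné, 2000; El Karoui and Wu, 2016).

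### Notation

For $\beta\in\mathbb Z_{\ge0}^d$, $H_\beta$ is the orthonormal Hermite polynomial in $z=\Sigma^{-1/2}x$. The norm $\|\cdot\|$ of a function is its $L^2$ norm under the input law. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $(a\otimes b)f=\langle b,f\rangle a$. We write "whp" for "with probability tending to one". Constants never depend on $n$ or $d$.

## 2 Setting & Background

The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,\Sigma)$ vectors, where
$$\Sigma={\rm diag}(\sigma_1,\dots,\sigma_d),\qquad \sigma_j\propto j^{-\alpha},\qquad {\rm Tr}\,\Sigma=1,\qquad 0\le\alpha<1.$$
The labels $y_i$ are $f_\star(x_i)$ plus independent centered noise of fixed variance $\sigma_y^2$. We let $d\to\infty$ with $n/d^\kappa\to\psi\in(0,\infty)$, where $\kappa>0$. We set
$$\bar\alpha=\max(\alpha,\tfrac12),\qquad p=1/\bar\alpha,\qquad \epsilon=\sqrt{{\rm Tr}\,\Sigma^2}=d^{-(1-\bar\alpha)+o(1)}.$$

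**Assumption 1 (Kernel).** $k(x,x')=h(\langle x,x'\rangle)$, where $h(t)=\sum_{m=0}^Dh_mt^m$ is fixed and every $h_m>0$.

**Assumption 2 (Target).** $f_\star=\sum_{|\beta|\le D}c_\beta H_\beta$. The energies $E(m)=\sum_{|\beta|=m}c_\beta^2$ do not depend on $d$ and sum to one.

With $K=(k(x_i,x_{i'}))$, the KRR predictor and its excess risk are
$$\hat f_\lambda=\sum_i\big((K+\lambda I)^{-1}y\big)_i\,k(\cdot,x_i),\qquad \mathcal R(\lambda)=\mathbb E_{\rm noise}\|\hat f_\lambda-f_\star\|^2.$$
We allow any real $\lambda$ with $K+\lambda I\succ0$. The predictor then minimizes the ridge objective over the span of the sections $k(\cdot,x_i)$. Our benchmark is the *span error*
$$\mathcal A=\min_{a\in\mathbb R^n}\Big\|f_\star-\sum_ia_i\,k(\cdot,x_i)\Big\|^2.$$
The coefficients may depend on $f_\star$ itself. Hence $\mathcal A$ is a lower bound for every method that outputs a combination of the sections, whatever its loss, spectral filter or stopping rule. Our question is:

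> *Is $d^{m(1-\alpha)}$ the sample complexity of the kernel, or only that of a nonnegative ridge?*

**Definition 1.** The target is *aligned* if, for every $\eta>0$, the sum of $c_\beta^2$ over the $\beta$ not supported in $\{j\le d^\eta\}$ tends to zero.

This covers the fast-decay profile $\omega>1/2$ of Rizzi et al., placed on the Hermite coefficients.

Let $\mathcal P$ be the space of polynomials of degree at most $D$, and let $T$ be the integral operator of $k$ on $\mathcal P$. We parametrize the ridge by the effective regularization $\nu>0$:
$$S_\nu=T(T+\nu)^{-1},\qquad \lambda(\nu)=\nu\,(n-{\rm Tr}\,S_\nu),\qquad \tau(\nu)=\tfrac1n{\rm Tr}\,S_\nu^2.$$
Then $\lambda'(\nu)=n(1-\tau(\nu))$. For $\kappa<D$ and large $d$, there is a unique $\nu_c$ with $\tau(\nu_c)=1$, and $\lambda(\nu)$ increases on $(\nu_c,\infty)$.

**Remark 1.** A nonnegative ridge forces ${\rm Tr}\,S_\nu\le n$, whereas the increasing branch only requires ${\rm Tr}\,S_\nu^2<n$. Between the peaks, these two conditions allow values of $\nu$ that differ by a power of $d$.

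## 3 High-dimensional limit of the lower spectral edge

Let $\Lambda$ be the operator with $\Lambda H_\beta=\lambda_\beta H_\beta$, where $\lambda_\beta=h_{|\beta|}|\beta|!\,\sigma^\beta$. The next statement is the operator form of the spectral estimates of Wortsman and Loureiro (2025) and Rizzi et al. (2026). Appendix A gives a short proof.

**Proposition 1 (Comparison).** For any diagonal $\Sigma\succ0$, of any trace, and $\epsilon=\|\Sigma\|_F$, we have $e^{-C\epsilon}\Lambda\preceq T\preceq e^{C\epsilon}\Lambda$. The constant $C$ depends only on $h$.

For non-integer $\kappa<D$, define
$$\ell=\lceil\kappa\rceil,\qquad h_{\ge\ell}=\sum_{m\ge\ell}h_m,\qquad \chi=\bar\alpha\kappa+(1-\bar\alpha)\ell,\qquad F(t)=t+\frac{t^{1-p}}{p-1}.$$
Note that $\kappa<\chi<\ell$.

**Lemma 1 (State equation at the edge).** For non-integer $\kappa<D$ we have $\nu_c=d^{-\chi+o(1)}$. More precisely,
$$n\nu_c\sim\begin{cases}h_\ell\sqrt{\ell!\,n}\;\epsilon^\ell,&\alpha<\frac12,\\[3pt] h_\ell\,\sigma_1^\ell\sqrt{n\log^\ell(d^\ell/n)},&\alpha=\frac12,\\[3pt] h_\ell\,\ell!\,\sigma_1^\ell\,n^{1-\alpha}\left(\dfrac{\Gamma(2-p)\Gamma(1+p)\log^{\ell-1}(d^\ell/n)}{\ell!\,(\ell-1)!}\right)^{\alpha},&\alpha>\frac12.\end{cases}\tag{1}$$
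For any sequence $t\ge1$ with $t=d^{o(1)}$,
$$\tau(t\nu_c)=t^{-p}+o(1),\qquad \lambda(t\nu_c)=-h_{\ge\ell}+n\nu_c\,\big(F(t)+o(1)\big).\tag{2}$$

The proof is in Appendix C. The function $F$ has its minimum at $t=1$, where it equals $1/(1-\bar\alpha)$. Our first theorem says that the random matrix $K+\lambda I$ becomes singular at this value.

**Theorem 1 (Smallest eigenvalue).** For non-integer $\kappa<D$,
$$\lambda_{\min}(K)=h_{\ge\ell}-(1+o_P(1))\,\frac{n\nu_c}{1-\bar\alpha}.$$

The self-induced ridge $h_{\ge\ell}$ can therefore be cancelled up to a remainder of order $(n/d^\ell)^{1-\bar\alpha}$, ignoring logarithms. The constant $1/(1-\bar\alpha)$ has the semicircle value $2$ for $\alpha\le1/2$ and is larger beyond that. All four theorems are proved in Appendix D.

## 4 Generalization properties

Our main tool holds for every diagonal $\Sigma\succ0$ of trace one. It is proved in Appendix B.

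**Proposition 2 (Deterministic equivalents below zero).** Fix $\tau_0<1$ and $c\in(0,\frac13]$. Let $n\to\infty$ and $f_\star\in\mathcal P$.

a) Suppose $\tau(\nu)\le\tau_0$ and $n\nu\ge\epsilon n^c$. Then $K+\lambda(\nu)I\succ0$ whp, and
$$\mathcal R(\lambda(\nu))+\sigma_y^2=\big(1+O_P(n^{-c/2})\big)\,\frac{\|\nu(T+\nu)^{-1}f_\star\|^2+\sigma_y^2}{1-\tau(\nu)}.$$

b) Let $\mu>0$ and $\tilde S=T^2(T^2+\mu^2)^{-1}$. Suppose ${\rm Tr}\,\tilde S=n$, ${\rm Tr}\,\tilde S^2\le\tau_0n$ and $n\mu\ge\epsilon n^c$. Then
$$\mathcal A=\big(1+O_P(n^{-c/2})\big)\,\langle f_\star,\mu^2(T^2+\mu^2)^{-1}f_\star\rangle.$$

Replacing $T$ by $\Lambda$ changes either quadratic form in $f_\star$ by $O(\epsilon)\|f_\star\|^2$.

Since ${\rm Tr}\,S_\mu^2\le{\rm Tr}\,\tilde S\le2\,{\rm Tr}\,S_\mu^2$, the span error and the lower edge are governed by the same quantity. This is why a ridge near the edge can compete with arbitrary coefficients.

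### 4.1 Between the peaks

**Theorem 2 (Risk in the edge window).** Let $\kappa<D$ be a non-integer.

a) Let $\lambda=-h_{\ge\ell}+\xi\,n\nu_c$, where $\liminf\xi>1/(1-\bar\alpha)$ and $\xi=d^{o(1)}$. Let $t>1$ solve $F(t)=\xi$. Then $K+\lambda I\succ0$ whp, and
$$\mathcal R(\lambda)=\frac1{1-t^{-p}}\sum_\beta\frac{c_\beta^2}{\big(1+\lambda_\beta/(t\nu_c)\big)^2}+\frac{\sigma_y^2}{t^p-1}+o_P(1).$$

b) With $b=\big(\sin(\frac{\pi(p-1)}2)/(p-1)\big)^{1/p}$,
$$\mathcal A=\sum_\beta\frac{c_\beta^2}{1+\big(\lambda_\beta/(b\nu_c)\big)^2}+o_P(1).$$

Both formulas cut the spectrum at $d^{-\chi+o(1)}$, while a nonnegative ridge cannot cut it below order $d^{-\kappa}$. An aligned degree-$m$ component sits at $\lambda_\beta=d^{-m(1-\alpha)+o(1)}$. This gives the answer to our question.

**Corollary 1 (A negative ridge is optimal).** Let $f_\star$ be aligned, let $\kappa<D$ be a non-integer, and suppose $\chi/(1-\alpha)\notin\mathbb N$. Set
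$$\lambda_\star=-h_{\ge\ell}+(n/d^\ell)^{1-\bar\alpha}\log^\ell d.$$
Then $\mathcal R(\lambda_\star)$ and $\mathcal A$ both converge in probability to
$$\sum_{m:\ m(1-\alpha)>\chi}E(m).$$
In contrast, every deterministic sequence $\lambda\ge0$ has $\mathcal R(\lambda)\ge\sum_{m(1-\alpha)>\kappa}E(m)-o_P(1)$.

Write $m(1-\alpha)=j+r$, with $j$ an integer and $0\le r<1$. Solving $\chi>m(1-\alpha)$ for $\kappa$ gives the optimal threshold for degree $m$:
$$\kappa_m=j+\frac{(r-1+\bar\alpha)_+}{\bar\alpha}.\tag{3}$$

- If $r>0$, then $\kappa_m<m(1-\alpha)$. The saving in samples reaches a factor $d^{1-\bar\alpha}$ at $r=1-\bar\alpha$.
- If $r\le1-\bar\alpha$, then $\kappa_m=j$. The transition, which a nonnegative ridge places between two peaks when $r>0$, moves back to the earlier peak.

### 4.2 At the peaks

In the second case we can locate the transition, including its constant.

**Theorem 3 (All-or-nothing transition).** Let $f_\star$ be aligned with $E(m)=1$. Suppose $j<m(1-\alpha)<j+1-\bar\alpha$ for an integer $j\ge1$, and let $n/d^j\to\psi$.

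a) If $\psi<1/j!$, then $\mathcal A\to1$ in probability.

b) If $\psi>1/j!$, there is a deterministic $\lambda<0$ such that $K+\lambda I\succ0$ whp and $\mathcal R(\lambda)\to\sigma_y^2/(j!\,\psi-1)$ in probability.

Without noise, the best error thus drops from $1$ to $0$ as $n$ crosses the dimension of the polynomials of degree $j$, although the target is orthogonal to all of them. Intuitively, producing degree $m$ requires very large coefficients. These would swamp the predictor with low-degree terms unless they nearly annihilate all polynomials of degree $j$, and there is room for this only when $n$ exceeds $d^j/j!$.

### 4.3 Changing the kernel

The thresholds (3) concern a fixed $h$. To cover every inner-product kernel at once, let
$$\mathcal A^\circ=\inf\Big\|f_\star-\sum_ig_i(\langle\cdot,x_i\rangle)\Big\|^2,$$
where the infimum is over all scalar functions $g_i$ that make the summands square integrable.

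For the matching estimator, let $k^\circ(x,x')=h(\langle x,x'\rangle/\epsilon)$. Let $K^\circ$ be its kernel matrix with every diagonal entry replaced by $n^{1/2+\eta}$, and set
$$\hat f^\circ=\sum_i\big((K^\circ)^{-1}y\big)_i\,k^\circ(\cdot,x_i).$$
This is KRR with the input-dependent ridge $n^{1/2+\eta}-k^\circ(x_i,x_i)$.

**Theorem 4 (The best inner-product kernel).** Let $f_\star$ be aligned, and let $\kappa>0$ differ from $m(1-2\alpha)$ for all $m\le D$. For every sufficiently small fixed $\eta>0$, the excess risk of $\hat f^\circ$ and $\mathcal A^\circ$ both converge in probability to
$$\sum_{m:\ m(1-2\alpha)>\kappa}E(m).$$

With a nonnegative ridge, each degree costs a factor ${\rm Tr}\,\Sigma/\sigma_1$ in samples. The optimal cost per degree is the stable rank ${\rm Tr}\,\Sigma^2/\sigma_1^2=d^{(1-2\alpha)_++o(1)}$. For $\alpha\ge1/2$, every aligned target is therefore learned at every $\kappa>0$.

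## 5 Case study: single-index models

Let $f_\star(x)=g(\langle v,x\rangle)$, where $g=\sum_{m\le D}g_m{\rm He}_m/\sqrt{m!}$ has unit norm and $w=\Sigma^{1/2}v$ is a unit vector. For $|\beta|=m$, the Hermite addition formula gives
$$c_\beta=g_m\binom m\beta^{1/2}w^\beta.\tag{4}$$
The energy of degree $m$ is thus distributed like $m$ independent draws of a coordinate from $(w_j^2)$. Our results are stated in the Hermite basis, so they apply without the Hermite ansatz conjectured by Rizzi et al.

**Localized and fast-decaying indices.** If $v$ is the first principal direction, or $v_j\propto j^{-\gamma/2}$ with $\alpha+\gamma>1$, the target is aligned. The table lists the exponent $\kappa$ at which degree $m$ is learned.

| $\alpha$ | $m$ | nonnegative ridge | real ridge, or any coefficients | any inner-product kernel |
|---|---|---|---|---|
| 0.2 | 2 | 1.6 | 1.2 | 1.2 |
| 0.3 | 2 | 1.4 | 1 | 0.8 |
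| 0.4 | 4 | 2.4 | 2 | 0.8 |
| 0.6 | 2 | 0.8 | 2/3 | 0 |

**Slowly decaying indices.** If $\alpha+\gamma<1$, the sampled coordinates are of order $d$, so degree $m$ sits at $\lambda_\beta\asymp d^{-m}$. Since $\ell-1<\chi<\ell$, Theorem 2 gives $\mathcal A\to\sum_{m>\kappa}g_m^2$. As in the isotropic case, no choice of coefficients improves the threshold.

## 6 Conclusion

For aligned targets under weak anisotropy, the exponent $m(1-\alpha)$ reflects the self-induced ridge. A negative ridge lowers it to (3), which is optimal for the given kernel. Changing the bandwidth and the diagonal lowers it to $m(1-2\alpha)_+$, which is optimal among inner-product kernels.

Our proofs use Gaussian inputs and polynomial kernels. The optimality we prove concerns thresholds: for a component with $\lambda_\beta\asymp\nu_c$, the two formulas of Theorem 2 differ, and we do not identify the best estimator there. The critical ratio $\psi=1/j!$ in Theorem 3 also remains open.

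## References

- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
- X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.
- L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*, 2024.
- M. Dereziński, F. Liang, Z. Liao and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.
- N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.*, 2016.
- Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields*, 2019.
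- J. Freeman. Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206, 2025.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. When do neural networks outperform kernel methods? *NeurIPS*, 2020.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
- D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. Preprint, 2024.
- V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.
- S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.
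- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- G. Ranade and A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.
- L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
- A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
- D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.
- P. Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474, 2026.

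## A Properties of the kernel operator

Let $e(x)\in\mathcal P$ represent evaluation, so that $\langle f,e(x)\rangle=f(x)$ and $\mathbb E[e(x)\otimes e(x)]=I$. For an operator $A$ on $\mathcal P$, write $A(x,x')=\langle e(x),Ae(x')\rangle$. Then $T(x,x')=k(x,x')$ and $\mathbb EA(x,x)={\rm Tr}\,A$.

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $P$ of degree at most $2D$ in a Gaussian vector satisfies $\|P\|_{L^r}\le C_{r,D}\|P\|$ for every $r<\infty$. For any operator $A$ and any $\varphi\in L^2$, it implies
$$\|A(x,x)\|_{L^r}\le C_r\|A\|_1,\qquad \big\|\mathbb E[\varphi(x)\,e(x)\otimes e(x)]\big\|_{\rm op}\le C\|\varphi\|.\tag{A.1}$$
The first bound follows from the singular value decomposition of $A$. The second follows from $|\mathbb E\,\varphi f^2|\le\|\varphi\|\,\|f\|_{L^4}^2$. Both hold on every subspace of $\mathcal P$.

**Proof of Proposition 1.** We have $k(x,x')=\sum_\beta\lambda_\beta z^\beta z'^\beta/\beta!$ and $z^\beta/\sqrt{\beta!}=e^{\nabla^2/2}H_\beta$, where $\nabla^2=\sum_j\partial_j^2$ is the Laplacian in $z$. Hence
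$$T=\Lambda^{1/2}e^Je^{J^*}\Lambda^{1/2},\qquad J=\tfrac12\Lambda^{-1/2}\nabla^2\Lambda^{1/2}.$$
On Hermite degree $m\ge2$, the operator $J$ equals $\frac12\big(\frac{h_mm!}{h_{m-2}(m-2)!}\big)^{1/2}\sum_j\sigma_j\partial_j^2$. It vanishes on lower degrees. By Cauchy–Schwarz,
$$\Big\|\sum_j\sigma_j\partial_j^2f\Big\|^2\le\epsilon^2\sum_j\|\partial_j^2f\|^2\le\epsilon^2D^2\|f\|^2.$$
So $\|J\|_{\rm op}\le C\epsilon$, and the claim follows. ∎

**Lemma A.1.** Let ${\rm Tr}\,\Sigma=1$, $S=S_\nu$ and $S_\Lambda=\Lambda(\Lambda+\nu)^{-1}$. Let $\varphi$ be a fixed real rational function with $\varphi(0)=0$ and no pole in $[0,1]$. Then
$$\|\varphi(S)-\varphi(S_\Lambda)\|_{\rm op}\le C\epsilon,\qquad \|\varphi(S)-\varphi(S_\Lambda)\|_1\le\frac{C\epsilon}\nu,\qquad \|\varphi(S)(x,x)-{\rm Tr}\,\varphi(S)\|\le\frac{C\epsilon}\nu.$$

*Proof.* The function $s\mapsto s/(s+\nu)$ is operator monotone, concave, and zero at the origin. Proposition 1 therefore gives $e^{-C\epsilon}S_\Lambda\preceq S\preceq e^{C\epsilon}S_\Lambda$. Thus $S-S_\Lambda=S_\Lambda^{1/2}XS_\Lambda^{1/2}$ with $\|X\|_{\rm op}\le C\epsilon$. As ${\rm Tr}\,S_\Lambda\le C/\nu$, the first two bounds hold for $\varphi(s)=s$. Cauchy's formula on a contour around $[0,1]$ and the resolvent identity extend them to $\varphi$.

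By (A.1), it suffices to prove the third bound for $\varphi(S_\Lambda)(x,x)=\sum_\beta w_\beta H_\beta^2$, where $|w_\beta|\le C\lambda_\beta/\nu$. The covariance of $H_\beta^2$ and $H_{\beta'}^2$ is bounded, and it vanishes when the supports are disjoint. Hence
$${\rm Var}\sum_\beta w_\beta H_\beta^2\le C\sum_j\Big(\sum_{\beta:\beta_j>0}|w_\beta|\Big)^2.\tag{A.2}$$
The inner sum is at most $C\sigma_j/\nu$. ∎

## B Deterministic equivalents

We prove a more general statement, whose only concentration hypothesis concerns two diagonals. Let $V_j:\mathcal P\to\mathbb R^j$ be evaluation at $x_1,\dots,x_j$, and let $V=V_n$.

**Proposition B.1.** Fix $D$, $\tau_0<1$ and $c\in(0,\frac13]$. For each $n$, let $\mathcal P$ be any linear space of polynomials of degree at most $D$ in a Gaussian vector. Let $T\succ0$ act on $\mathcal P$, let $\nu>0$, and let $\rho$ be a real polynomial of degree at most $2D$. Put
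$$S=T(T+\nu)^{-1},\qquad \tau=\tfrac1n{\rm Tr}\,S^2,\qquad M=VTV^*+{\rm diag}(\rho(x_i)).$$
Assume $\tau\le\tau_0$ and
$$\|\rho(x)/\nu+S(x,x)-n\|+\|S^2(x,x)-n\tau\|=O(n^{1-c}).\tag{B.1}$$
Then $M\succ0$ whp, and the following hold for deterministic $f_\star,w\in\mathcal P$.

(i) The excess risk $\mathcal R$ of $TV^*M^{-1}y$ satisfies
$$\mathcal R+\sigma_y^2=\big(1+O_P(n^{-c/2})\big)\,\frac{\|(I-S)f_\star\|^2+\sigma_y^2}{1-\tau}.$$

(ii) $\nu^{-1}\langle w,(T-TV^*M^{-1}VT)w\rangle=\big(1+O_P(n^{-c/2})\big)\,\langle w,Sw\rangle$.

We use a discrete Gronwall inequality. Write $\mathbb E_j$ for expectation given $x_1,\dots,x_j$, and $\Delta Z=Z_{j+1}-Z_j$.

**Lemma B.2.** Let $Z_j$ be adapted with values in a Hilbert space, with $Z_0$ deterministic. Let $\theta\le n$ be a stopping time, and let $b_j\ge0$ be adapted with $\mathbb E[b_j^2\mathbf 1_{j<\theta}]\le b^2$. Suppose that on $\{j<\theta\}$,
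$$\|\mathbb E_j\Delta Z\|\le\tfrac Cn(\|Z_j\|+b_j),\qquad \mathbb E_j\|\Delta Z\|^2\le\tfrac Cn(\|Z_j\|+b_j)^2.$$
Then $\mathbb E\|Z_{j\wedge\theta}\|^2\le C'(\|Z_0\|^2+b^2)$ for all $j\le n$.

*Proof.* Expanding the square shows that $a_j=\mathbb E\|Z_{j\wedge\theta}\|^2$ satisfies $a_{j+1}\le a_j+\frac{6C}n(a_j+b^2)$. ∎

### Proof of Proposition B.1

**Step 1: a flow from the population to the sample.** For $0\le j\le n$, put
$$T_j=\big(\nu T^{-1}+(1-\tfrac jn)I\big)^{-1},\qquad M_j=V_jT_jV_j^*+{\rm diag}(\rho(x_i)/\nu)_{i\le j}.$$
While $M_j\succ0$, define
$$G_j=T_j-T_jV_j^*M_j^{-1}V_jT_j,\qquad R_j=\big[\,G_jw,\ -\sigma_yT_jV_j^*M_j^{-1},\ 0\,\big]:\mathbb R^{n+1}\to\mathcal P.$$
The columns of $R_j$ are numbered $0,\dots,n$, and those after the $j$-th are zero. Then $G_0=S$, $M_n=M/\nu$, and $\langle w,G_nw\rangle$ is the left side of (ii). For $w=\nu T^{-1}f_\star$, we have $\|R_0\|_F=\|(I-S)f_\star\|$ and $\|R_n\|_F^2=\mathcal R$. Define also
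$$u_j(x)=\frac{\rho(x)/\nu+G_j(x,x)}n,\qquad v_j(x)=\frac{G_j^2(x,x)}n,\qquad \tau_j=\frac\tau{1-j\tau/n}.$$

Fix $j$ and drop it from $G,R,u,v$. Write $\hat x=x_{j+1}$, $e=e(\hat x)$ and $g=Ge$. Let $\zeta\in\mathbb R^{n+1}$ be $\sigma_y$ times the coordinate vector of column $j+1$, so that $R\zeta=0$.

Adding $\hat x$ with $T_j$ held fixed borders $M_j$ by a row and a column, with Schur complement $nu(\hat x)$. Passing from $T_j$ to $T_{j+1}\succeq T_j$ then increases the matrix. So $M_j\succ0$ and $u(\hat x)>0$ imply $M_{j+1}\succ0$. With $q=1/u(\hat x)$, the two operations read
$$\begin{aligned}G'&=G-\tfrac qn\,g\otimes g,& G_{j+1}&=(I-G'/n)^{-1}G',\\ R'&=R-\tfrac qn\,g\otimes(R^*e+\zeta),\qquad& R_{j+1}&=(I-G'/n)^{-1}R'.\end{aligned}\tag{B.2}$$
Indeed, if no $\rho(x_i)$ vanishes, Woodbury's identity gives
$$G_j^{-1}=T_j^{-1}+\sum_{i\le j}\frac\nu{\rho(x_i)}\,e(x_i)\otimes e(x_i),$$
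and column $i\in\{1,\dots,j\}$ of $R_j$ is $-\sigma_y\nu G_je(x_i)/\rho(x_i)$. Then (B.2) follows from the Sherman–Morrison formula. The general case follows by continuity.

**Step 2: truncation and one-step bounds.** From now on we *define* $G_j$ and $R_j$ by (B.2), with
$$q=u(\hat x)^{-1}\mathbf 1\{u(\hat x)\ge\tfrac12\}.$$
Then $0\le q\le2$ and $|q-1|\le2|u(\hat x)-1|$. Put $\delta=n^{-c}$. Let $\theta$ be the first $j$ at which one of
$${\rm Tr}\,G_j^2\le\frac n{1-\tau_0},\qquad \|G_j\|_{\rm op}\le\delta^{-1/2},\qquad \|u_j-1\|\le\delta^{1/2}\tag{B.3}$$
fails, with $\theta=n$ if none fails earlier. For $j<\theta$ and large $n$, we have $G'\preceq G\preceq\frac n2I$. The step is therefore well defined, and $\|(I-G'/n)^{-1}\|_{\rm op}\le2$. Since $c\le1/3$, we also have $\delta^{-1/2}\le\delta\sqrt n$.

All one-step estimates below are on $\{j<\theta\}$. For scalars, write $X\lesssim a$ if $\mathbb E_j|X|^r\le C_ra^r$ for every fixed $r$. By (A.1), $\|g\|^2=G^2(\hat x,\hat x)\lesssim n$. Hence
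$$\|G'-G\|_1\lesssim1,\quad \|G'\|_F\lesssim\sqrt n,\quad \|G'\|_{\rm op}\lesssim\delta^{-1/2},\quad \|G_{j+1}-G'\|_1\le\tfrac2n\|G'\|_F^2\lesssim1.$$
Since $(I-G'/n)^{-1}=I+G_{j+1}/n$,
$$\Delta G=-\tfrac qn\,g\otimes g+\tfrac1nG^2+W,\qquad nW=(G_{j+1}-G)G'+G(G'-G),$$
and $\|W\|_1\lesssim n^{-1/2}\le\delta$. The first two terms have conditional mean $\frac1nG\,\mathbb E_j[(1-q)\,e\otimes e]\,G$. By (A.1) and (B.3),
$$\|\Delta G\|_1\lesssim1,\qquad \|\mathbb E_j\Delta G\|_1\le C(\|u-1\|+\delta),\qquad \big\|\Delta G+\tfrac qn\,g\otimes g\big\|_F\lesssim\delta.\tag{B.4}$$

**Step 3: the operator norm.** Put $N_s={\rm Tr}\,|G|^s$, and expand ${\rm Tr}\,G'^m$ for a fixed integer $m\ge2$. The terms with one factor $g\otimes g$ sum to $-\frac{mq}nG^{m+1}(\hat x,\hat x)$. Their conditional mean is $-\frac mn{\rm Tr}\,G^{m+1}$, up to an error of at most
$$\tfrac Cn\|u-1\|N_{m+1}\le\tfrac CnN_m.$$
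A term with $r\ge2$ such factors equals $(-q/n)^r\prod_{l=1}^rG^{a_l+2}(\hat x,\hat x)$, where $a_l\ge0$ and $\sum_la_l=m-r$. By (A.1) and Hölder's inequality, its conditional mean has modulus at most
$$Cn^{-r}\prod_lN_{a_l+2}\le Cn^{-r}N_2^{r-1}N_{m-r+2}\le\tfrac Cn(N_m+n).$$
Therefore
$$\mathbb E_j{\rm Tr}\,G'^m={\rm Tr}\,G^m-\tfrac mn{\rm Tr}\,G^{m+1}+O\big(\tfrac1n(N_m+n)\big).\tag{B.5}$$

Now let $m$ be even. For $s\le1/2$ we have $(1-s)^{-m}\le1+ms+Cs^2$. Applying this to the eigenvalues of $G'/n$ gives
$${\rm Tr}\,G_{j+1}^m\le{\rm Tr}\,G'^m+\tfrac mn{\rm Tr}\,G'^{m+1}+\tfrac C{n^2}{\rm Tr}\,G'^{m+2}.$$
Apply (B.5) to each of the three traces. The two terms $\pm\frac mn{\rm Tr}\,G^{m+1}$ cancel. All other corrections are $O(\frac1n(N_m+n))$, because $\|G\|_{\rm op}^2\le n$. Thus $\mathbb E_j{\rm Tr}\,G_{j+1}^m\le(1+C/n)N_m+C$. As ${\rm Tr}\,S^m\le n$, we obtain
$$\mathbb E\,{\rm Tr}\,G_\theta^m\le C_mn\qquad\text{for every even }m\ge2.\tag{B.6}$$

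**Step 4: the two diagonals.** We have $n\Delta u(x)=(\Delta G)(x,x)$. By (A.1), (B.1) and (B.4), Lemma B.2 applies to $Z_j=u_j-1$ with $b_j=\delta$. It gives
$$\mathbb E\|u_{j\wedge\theta}-1\|^2\le C\delta^2.\tag{B.7}$$

Next put $b_j=\delta^{-1/2}(\|u_j-1\|+\delta)$, so that $\mathbb E[b_j^2\mathbf 1_{j<\theta}]\le C\delta$. In the expansion
$$\Delta(G^2)=G\,\Delta G+\Delta G\,G+(\Delta G)^2,$$
the first two terms have conditional mean of trace norm $O(b_j)$. By (B.4), the third term differs from $\frac1nq^2v(\hat x)\,g\otimes g$ by an operator of trace norm $\lesssim\delta$. Viewing $q$ as a function of $\hat x$, we have
$$\|q^2v-\tau_j\|\le C\big(\|v-\tau_j\|+\|u-1\|\big).\tag{B.8}$$
Together with (A.1), this gives
$$\big\|\mathbb E_j\Delta(G^2)-\tfrac{\tau_j}nG^2\big\|_1\le C(\|v-\tau_j\|+b_j).$$
Taking diagonals, the same bound holds for $\|n\,\mathbb E_j\Delta v-\tau_jv\|$. Moreover $n\Delta\tau=\tau_j^2+O(1/n)$ and $\|\Delta v\|\lesssim\delta^{-1/2}/n\le\delta/\sqrt n$. Lemma B.2 therefore applies to $Z_j=v_j-\tau_j$, and
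$$\mathbb E\|v_{j\wedge\theta}-\tau_{j\wedge\theta}\|^2\le C\delta.\tag{B.9}$$

**Step 5: the flow does not stop.** We have $\frac1n{\rm Tr}\,G_j^2\le\frac{\tau_0}{1-\tau_0}+\|v_j-\tau_j\|$. Markov's inequality, applied to (B.9), to (B.6) with large $m$, and to (B.7), shows that each condition in (B.3) fails at time $\theta$ with probability $O(\delta)$.

The polynomial $u_j-1$ has degree at most $2D$. On $\{j<\theta\}$, hypercontractivity thus bounds the conditional probability of $u_j(x_{j+1})<1/2$ by $C_r\delta^r$, for every $r$. By a union bound, whp $\theta=n$ and the truncation is never used. On this event the process is the flow of Step 1, and $M\succ0$.

**Step 6: the risk.** Put $Y_j=\|R_j\|_F^2+\sigma_y^2$. We may assume $Y_0>0$. From (B.2),
$$\Delta R=-\tfrac qn\,g\otimes(R^*e+\zeta)+\tfrac1nGR+W_R,$$
$$nW_R=(G_{j+1}-G')R'+G'(R'-R)+(G'-G)R.$$
The factors satisfy
$$\|R'-R\|_F\lesssim\sqrt{Y/n},\qquad \|G_{j+1}-G'\|_{\rm op}\lesssim\delta^2,\qquad \|(G'-G)R\|_F\le\tfrac2n\|g\|\,\|R^*Ge\|\lesssim\delta\sqrt Y.$$
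So $\|W_R\|_F\lesssim\delta\sqrt Y/n$. Also $\|\frac1nGR\|_F\le\delta\sqrt{Y/n}$. Expanding the square and using $R\zeta=0$, we find that up to an error $\lesssim\delta Y/n$,
$$\Delta Y=\tfrac2n\Big({\rm Tr}(GRR^*)-q\,(GRR^*)(\hat x,\hat x)\Big)+\tfrac1n\,q^2v(\hat x)\big(\|R^*e\|^2+\sigma_y^2\big).$$
Here $\|GRR^*\|_1\le\delta^{-1/2}Y$, and $\|R^*e\|^2+\sigma_y^2$ has conditional mean $Y$. Put $b_j'=b_j+\|v_j-\tau_j\|$. By (A.1) and (B.8),
$$\mathbb E_j\Delta Y=\tfrac Yn\big(\tau_j+O(b_j')\big),\qquad |\Delta Y|\lesssim\delta Y/\sqrt n.$$
On $\{j<\theta\}$ the variable $b_j'$ is bounded, and $\mathbb E[b_j'^2\mathbf 1_{j<\theta}]\le C\delta$. Since $(1-j\tau/n)\tau_j=\tau$, Lemma B.2 applies to
$$Z_j=(1-j\tau/n)\,Y_j/Y_0-1.$$
It gives $\mathbb EZ_{j\wedge\theta}^2\le C\delta$. With $w=\nu T^{-1}f_\star$, this proves (i).

**Step 7: the quadratic form.** Take $\sigma_y=0$ and any $w$, so that $Y_j=\|G_jw\|^2$. Step 6 gives $\mathbb EY_{j\wedge\theta}^2\le C\|Sw\|^4$. We have
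$$n\langle w,\Delta G\,w\rangle=-q\,\langle Gw,e\rangle^2+\langle G_{j+1}w,G'w\rangle,$$
and the last term equals $Y$ up to an error $\lesssim Y/\sqrt n$. The right side is thus $\lesssim Y$, with conditional mean $O(\delta^{1/2}Y)$. Apply Lemma B.2 to $Z_j=\langle w,(G_j-S)w\rangle$, with $\delta^{1/2}Y_j$ in the role of $b_j$. It gives
$$\mathbb EZ_\theta^2\le C\delta\|Sw\|^4\le C\delta\langle w,Sw\rangle^2,$$
which proves (ii). ∎

### Proof of Proposition 2

For a), take the constant polynomial $\rho=\lambda(\nu)$. Lemma A.1 with $\varphi(s)=s$ and $\varphi(s)=s^2$ gives (B.1), and (i) is the claim.

For b), apply Proposition B.1 to the operator $T^2$, with $\mu^2$ in place of $\nu$ and $\rho=0$. We have $\tilde S=\varphi(S_\mu)$ for $\varphi(s)=s^2/(s^2+(1-s)^2)$. Lemma A.1, applied to $\varphi$ and $\varphi^2$, gives (B.1). The orthogonal projection onto the span of the sections is $TV^*(VT^2V^*)^{-1}VT$. For $w=\mu T^{-1}f_\star$, the left side of (ii) is therefore $\mathcal A$, while $\langle w,\tilde Sw\rangle=\langle f_\star,\mu^2(T^2+\mu^2)^{-1}f_\star\rangle$.

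The replacement of $T$ by $\Lambda$ follows from the operator norm bound in Lemma A.1. ∎

## C State equation at the edge

Let $\kappa<D$ be a non-integer. Consider a fixed continuous increasing function $\phi$ on $[0,\infty)$ with $0\le\phi(s)\le\min(s,s^2)$ and $\phi(s)=\phi_0s^2+O(s^3)$ at zero. Put
$$I(\phi)=\begin{cases}\phi_0,&\alpha\le\frac12,\\ \int_0^\infty\phi(s^{-\alpha})\,ds,&\alpha>\frac12,\end{cases}\qquad L=\frac{(h_\ell\,\ell!)^p}{\ell!}\times\begin{cases}\epsilon^{2\ell},&\alpha<\frac12,\\ \sigma_1^{2\ell}\log^\ell(d^\ell/n)/\ell!,&\alpha=\frac12,\\ \sigma_1^{p\ell}\log^{\ell-1}(d^\ell/n)/(\ell-1)!,&\alpha>\frac12.\end{cases}$$
In all cases $L=d^{\ell(1-p)+o(1)}$, so $(L/n)^{1/p}=d^{-\chi+o(1)}$.

**Lemma C.1.** If $\nu=d^{-\chi+o(1)}$, then $\sum_{|\beta|\ge\ell}\phi(\lambda_\beta/\nu)=(I(\phi)+o(1))\,L\nu^{-p}$.

*Proof.* Since $\phi(s)\le s^p$, for every $m\le D$ and every $\nu>0$,
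$$\sum_{|\beta|=m}\phi(\lambda_\beta/\nu)\le C\nu^{-p}({\rm Tr}\,\Sigma^p)^m=\nu^{-p}d^{m(1-p)+o(1)}.\tag{C.1}$$
Degrees above $\ell$ are therefore negligible. For $\ell\ge2$, the multi-indices of degree $\ell$ with a repeated coordinate contribute at most
$$C\nu^{-p}\,{\rm Tr}\,\Sigma^{2p}\,({\rm Tr}\,\Sigma^p)^{\ell-2}=o(L\nu^{-p}).$$
It thus suffices to sum over ordered tuples $(i_1,\dots,i_\ell)\in\{1,\dots,d\}^\ell$ and divide by $\ell!$.

*Case $\alpha<1/2$.* Choose $r\in(2,3]$ with $r\alpha<1$. Then $|\phi(s)-\phi_0s^2|\le Cs^r$ and ${\rm Tr}\,\Sigma^r\asymp d^{1-r}$. The quadratic term gives $\phi_0L\nu^{-2}$. The remainder is $O(L\nu^{-2}(\nu d^\ell)^{2-r})$, which is negligible because $\chi<\ell$.

In the other two cases, put $X=(h_\ell\,\ell!\,\sigma_1^\ell/\nu)^{p}=d^{\kappa+o(1)}$. The argument of $\phi$ is then $s=(X/(i_1\cdots i_\ell))^\alpha$. Under the weights $1/(i\log d)$ on $\{1,\dots,d\}$, the variable $\log i/\log d$ converges in law to a uniform variable on $[0,1]$. Let $U_1,\dots,U_\ell$ be independent copies of this limit.

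*Case $\alpha=1/2$.* Each term is $X/(i_1\cdots i_\ell)$ times $\phi(s)/s^2$. This ratio is bounded, tends to $\phi_0$ at zero, and vanishes at infinity. The sum over tuples is therefore
$$X\log^\ell d\,\big(\phi_0\,\mathbb P(U_1+\dots+U_\ell>\kappa)+o(1)\big),$$
and the probability is $(\ell-\kappa)^\ell/\ell!$.

*Case $\alpha>1/2$.* Sum first over $i_1$, and put $Y=X/(i_2\cdots i_\ell)\ge X/d^{\ell-1}\to\infty$. The function $\phi(s^{-\alpha})$ is decreasing and integrable on $(0,\infty)$. Hence, uniformly in the other indices, the sum over $i_1$ is
$$Y\Big(\int_0^{d/Y}\phi(s^{-\alpha})\,ds+o(1)\Big).$$
The sum over tuples is therefore
$$X\log^{\ell-1}d\,\big(I(\phi)\,\mathbb P(U_2+\dots+U_\ell>\kappa-1)+o(1)\big),$$
and the probability is $(\ell-\kappa)^{\ell-1}/(\ell-1)!$. ∎

**Proof of Lemma 1.** We use three functions:
$$\phi_1(s)=\frac{s^2}{1+s},\qquad \phi_2(s)=\frac{s^2}{(1+s)^2},\qquad \phi_3(s)=\frac{s^2}{1+s^2}.$$
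For $\alpha\le1/2$, all three have $I=1$. For $\alpha>1/2$, beta integrals give
$$I(\phi_1)=p\,\Gamma(2-p)\Gamma(p-1),\qquad I(\phi_2)=\Gamma(2-p)\Gamma(1+p),\qquad I(\phi_3)=\frac{\pi p/2}{\sin(\pi p/2)}.$$
In both cases,
$$I(\phi_1)/I(\phi_2)=1/(p-1),\qquad I(\phi_3)/I(\phi_2)=b^p,\qquad I(\phi_3^2)<I(\phi_3).\tag{C.2}$$

Let $\nu=d^{-\chi+o(1)}$. Then
$$n\nu/\epsilon=d^{(1-\bar\alpha)(\kappa-\ell+1)+o(1)},\tag{C.3}$$
which grows polynomially. By Lemma A.1, replacing $T$ by $\Lambda$ changes ${\rm Tr}\,\varphi(S_\nu)$ by $O(n^{1-c})$ for some $c>0$. The $O(d^{\ell-1})$ multi-indices of degree below $\ell$ contribute an error of the same form. Lemma C.1 now gives
$${\rm Tr}\,S_\nu^2=(I(\phi_2)+o(1))L\nu^{-p}+O(n^{1-c}).$$
By monotonicity, $\nu_c\sim(I(\phi_2)L/n)^{1/p}$. This proves (1) and the first half of (2).

For the second half, use $s/(1+s)=s-\phi_1(s)$ to get
$$\nu\,{\rm Tr}\,S_\nu=\sum_{|\beta|\ge\ell}\lambda_\beta-\nu\sum_{|\beta|\ge\ell}\phi_1(\lambda_\beta/\nu)+O(\nu n^{1-c}).$$
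The first sum is $h_{\ge\ell}+O(\epsilon^2)$, by the multinomial theorem and because repeated coordinates contribute $O(\epsilon^2)$. At $\nu=t\nu_c$, the subtracted term is $n\nu_c\,(t^{1-p}/(p-1)+o(1))$, and both errors are $o(n\nu_c)$. ∎

## D Proofs of the theorems

**Proof of Theorem 1.** Fix $t>1$. By (2) and (C.3), Proposition 2a applies at $\nu=t\nu_c$. So whp
$$\lambda_{\min}(K)>h_{\ge\ell}-n\nu_c\,(F(t)+o(1)).$$
Letting $t\downarrow1$ gives the lower bound.

For the upper bound, apply Proposition 2a with $f_\star=0$ and $\sigma_y=1$. Then $\mathcal R(\lambda)={\rm Tr}[(K+\lambda)^{-2}VT^2V^*]$, and $\mathcal R(\lambda(t\nu_c))\to1/(t^p-1)$ in probability. Choose $1<t_1<t_2$ with $t_2^p-1=9(t_1^p-1)$, and put $\lambda_i=\lambda(t_i\nu_c)$. When $K+\lambda_1\succ0$,
$$(K+\lambda_1)^{-2}\preceq\Big(1+\frac{\lambda_2-\lambda_1}{\lambda_{\min}(K)+\lambda_1}\Big)^2(K+\lambda_2)^{-2}.$$
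Since $\mathcal R(\lambda_1)/\mathcal R(\lambda_2)\to9$, the fraction is at least $1$ whp. Hence
$$\lambda_{\min}(K)\le\lambda_2-2\lambda_1=h_{\ge\ell}-n\nu_c\,\big(2F(t_1)-F(t_2)+o(1)\big).$$
Now let $t_2\downarrow1$. ∎

**Proof of Theorem 2.** For a), note that $F'$ is bounded below when $t$ stays away from $1$. By (2) and monotonicity, $\lambda=\lambda(\nu)$ for some $\nu=(t+o(1))\nu_c$. Then $\tau(\nu)=t^{-p}+o(1)$ stays away from $1$, and (C.3) holds. Proposition 2a gives the formula.

For b), let $\mu$ solve ${\rm Tr}\,\tilde S=n$, where $\tilde S=\phi_3(T/\mu)$. Repeat the proof of Lemma 1 with $\phi_3$ and $\phi_3^2$ in place of $\phi_2$. By (C.2),
$$\mu/\nu_c\to b,\qquad \tfrac1n{\rm Tr}\,\tilde S^2\to I(\phi_3^2)/I(\phi_3)<1.$$
Proposition 2b applies. ∎

**Proof of Corollary 1.** By (1), the ridge $\lambda_\star$ corresponds to a sequence $\xi\to\infty$ with $\xi=d^{o(1)}$. So $t\to\infty$ and $t\nu_c=d^{-\chi+o(1)}$. If $\beta$ has degree $m$ and support in $\{j\le d^\eta\}$, then
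$$C^{-1}d^{-m(1-\alpha)-m\alpha\eta}\le\lambda_\beta\le Cd^{-m(1-\alpha)}.$$
Take $\eta$ small. In both formulas of Theorem 2, the weight of such a $c_\beta^2$ tends to $0$ if $m(1-\alpha)<\chi$, and to $1$ if $m(1-\alpha)>\chi$. By alignment, the other $\beta$ are negligible.

Now let $\lambda\ge0$. Since $\lambda(2\nu_c)<0$ for large $d$, we have $\lambda=\lambda(\nu)$ with $\nu>2\nu_c$, and Proposition 2a applies. The function $\nu\,{\rm Tr}\,S_\nu$ is increasing, and it tends to $h_{\ge\ell}$ at $2\nu_c$. Thus $n\nu\ge\nu\,{\rm Tr}\,S_\nu\ge h_{\ge\ell}-o(1)$. Every degree with $m(1-\alpha)>\kappa$ then has $\lambda_\beta=o(\nu)$ and contributes its full energy. ∎

**Proof of Theorem 3.** There are $(1+o(1))d^j/j!$ multi-indices of degree $j$, and each has $\lambda_\beta\ge d^{-j}/C$. A positive fraction of them, those supported in $\{i>d/2\}$, have $\lambda_\beta\asymp d^{-j}$. By Proposition 1, the ordered eigenvalues of $T$ and $\Lambda$ agree up to a factor $1+o(1)$.

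For a), let $\mu$ solve ${\rm Tr}\,\tilde S=n$. The bound ${\rm Tr}\,\tilde S\le{\rm Tr}\,T/\mu$ gives $\mu\le Cd^{-j}$. Since $j!\,\psi<1$, the eigenvalues of degree $j$ force $\mu\ge d^{-j}/C$. So a number of eigenvalues of order $n$ are comparable to $\mu$, and ${\rm Tr}(\tilde S-\tilde S^2)\ge n/C$. Proposition 2b applies. Every $\beta$ of degree $m$ has $\lambda_\beta=o(\mu)$, so $\mathcal A\to1$.

For b), take $\nu=d^{-\chi'}$ with $m(1-\alpha)<\chi'<j+1-\bar\alpha$. Degree $j$ contributes $(1+o(1))d^j/j!$ to ${\rm Tr}\,S_\nu^2$, and lower degrees contribute $O(d^{j-1})$. Higher degrees contribute $o(d^j)$ by (C.1), because $p\chi'+(j+1)(1-p)<j$. Thus $\tau(\nu)\to1/(j!\,\psi)<1$.

Also $n\nu/\epsilon=d^{j+1-\bar\alpha-\chi'+o(1)}$ grows polynomially, so Proposition 2a applies. By alignment, $\|\nu(T+\nu)^{-1}f_\star\|\to0$, which gives the stated limit. Finally $\lambda(\nu)<0$, because $n\nu\to0$ while degree $j+1$ keeps $\nu\,{\rm Tr}\,S_\nu$ bounded away from zero. ∎

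**Proof of Theorem 4.** The risk of $\hat f^\circ$ is at least $\mathcal A^\circ$. It suffices to bound the first from above and the second from below.

*Upper bound.* The kernel $k^\circ$ is $h$ applied to data of covariance $\Sigma/\epsilon$, whose Frobenius norm is $1$. By Proposition 1, its operator $T^\circ$ satisfies $T^\circ\succeq\Lambda^\circ/C$, where $\lambda^\circ_\beta=\lambda_\beta\,\epsilon^{-|\beta|}$. The variable $\langle x,x'\rangle/\epsilon$ has unit second moment, so hypercontractivity gives ${\rm Tr}\,(T^\circ)^2=\mathbb E\,k^\circ(x,x')^2\le C$.

Take $\nu=n^{-1/2+\eta}$ and $\rho(x)=n\nu-k^\circ(x,x)$, so that $M=K^\circ$ in Proposition B.1. Then
$$\rho(x)/\nu+S(x,x)-n=-(T^\circ/\nu-S)(x,x).$$
Both $T^\circ/\nu-S$ and $S^2$ lie between $0$ and $(T^\circ/\nu)^2$, which has trace $O(n^{1-2\eta})$. So $\tau\to0$, and (B.1) follows from (A.1). The risk is thus $\|(I-S)f_\star\|^2+o_P(1)$, and
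$$\|(I-S)f_\star\|^2\le\langle f_\star,\nu(T^\circ+\nu)^{-1}f_\star\rangle\le\sum_\beta\frac{c_\beta^2\,\nu}{\lambda_\beta^\circ/C+\nu}.$$
If $\beta$ has degree $m$ and support in $\{j\le d^\eta\}$, then $\lambda^\circ_\beta\ge d^{-m(1-2\alpha)_+/2-m\alpha\eta-o(1)}$. For small $\eta$, this is much larger than $\nu$ whenever $m(1-2\alpha)<\kappa$. Alignment gives the upper bound.

*Lower bound.* Fix $m\le D$ with $m(1-2\alpha)>\kappa$. Put $w_i=\Sigma^{1/2}x_i/\epsilon$. Its coordinates have variances $a_j=\sigma_j^2/\epsilon^2$, which satisfy $\sum_ja_j=1$ and $a_1\asymp d^{-(1-2\alpha)}$. By (4), the component of Hermite degree $m$ of any function of $\langle x,x_i\rangle$ is a multiple of
$$\Psi_i=\sum_{|\beta|=m}\binom m\beta^{1/2}w_i^\beta H_\beta.$$
The Gram matrix of the $\Psi_i$ is $(\langle w_i,w_{i'}\rangle^m)$. Keeping only $\beta\in\{0,1\}^d$ shows that it dominates the kernel matrix $K'$ of the operator $T'$ defined on multilinear forms of degree $m$ by $T'z^\beta=m!\,a^\beta z^\beta$.

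We have ${\rm Tr}\,T'\to1$ and $n\|T'\|_{\rm op}\le m!\,na_1^m\to0$. Apply Proposition B.1 to $T'$, with $\nu=1/(2n)$ and the constant $\rho=\nu(n-{\rm Tr}\,S)$. Then $\tau\to0$ and $\rho\to-1/2$. By (A.2), the left side of (B.1) is $O(n\sqrt{a_1})$. Hence $K'\succeq I/3$ whp.

Let $f'$ be the part of $f_\star$ of degree $m$ supported in $\{j\le d^\eta\}$. By Cauchy–Schwarz,
$$\mathbb E\langle f',\Psi_i\rangle^2\le\mathbb E\Big(\sum_{j\le d^\eta}w_{ij}^2\Big)^m\le C(d^\eta a_1)^m.$$
Whp, the projection of $f'$ on the span of the $\Psi_i$ has squared norm at most
$$3\sum_i\langle f',\Psi_i\rangle^2=O_P(n\,d^{m\eta}a_1^m),$$
which tends to zero for small $\eta$. By alignment, the degree-$m$ part of $f_\star$ is at squared distance $E(m)-o_P(1)$ from this span. Different Hermite degrees are orthogonal, so summing over $m$ proves the lower bound. ∎
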